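# Initializing at Data Points Is Optimal for Gradient-Based Projection Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based projection pursuit, started from normalized data points, recovers planted Imbalanced Clusters from $\tilde O(d^2p^2)$ samples and a planted Bernoulli-Rademacher vector from $\tilde O(d^3p^4)$ samples. Both rates, due to Eppert, Mukherjee and Ghoshdastidar, exceed the low-degree lower bounds by polynomial factors. We prove that these gaps belong to gradient-based methods as a class. Our lower bound is unconditional and covers every algorithm that accesses the data through $T$ adaptive matrix-vector products, with arbitrary reuse of samples and subexponentially many restarts. For a polynomial range of $T$, we determine the sample complexity up to logarithmic factors. It is $\min\{d^2p^2,\,d^2p/\sqrt T\}$ for Imbalanced Clusters and $\min\{d^3p^4,\,d^3p^2/T\}$ for Bernoulli-Rademacher vectors. Within this range, up to $p^{-2}$ passes over the data do no better than logarithmically many steps from a data point.

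## 1. Introduction

Projection pursuit goes back to Friedman and Tukey [9], who proposed to explore a dataset by optimizing a score, the projection index, over its low-dimensional projections. In high dimension the optimization is usually done by gradient ascent or by a fixed-point scheme such as FastICA [11]. These methods are cheap because they touch the data in only two ways: they project the samples onto a direction, and they form a weighted sum of the samples.

The planted vector setting is the standard model in which to ask what this economy costs in samples. The data are Gaussian except along one hidden direction of $\mathbb R^d$. Eppert, Mukherjee and Ghoshdastidar [8] study two distributions along that direction, each of which places a fraction $p\ge d^{-1/2}$ of the samples at distance about $p^{-1/2}$ from the origin. Following [15, 19], they start gradient ascent at normalized samples. A sample from the rare part has squared overlap about $1/(dp)$ with the hidden direction, against $1/d$ for a random start. They show that $\tilde O(d^2p^2)$ samples then suffice for Imbalanced Clusters, and $\tilde O(d^3p^4)$ for Bernoulli-Rademacher vectors.

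The corresponding low-degree lower bounds are only $d^{3/2}p$ [8] and $d^2p^2$ [13], and a spectral method attains the second [10, 13]. This leaves open whether a better projection index, step size rule or initialization, or the reuse of samples, would let gradient-based methods close the gap.

Existing lower bounds do not answer this question. Those for online stochastic gradient descent [2] and for one step of FastICA [16] concern a particular update with a random start. Those for general first-order methods [5] allow a bounded number of iterations with $n$ proportional to $d$. The memory lower bounds of Dudeja and Hsu [7] require a weak signal.

Closest to our work are lower bounds for adaptive queries. Simchowitz, El Alaoui and Recht [18] prove such bounds for PCA. Khoury [12] determines the number of tensor-vector contractions needed for cubic tensor PCA, confirming a square-root law predicted in [3]. Both models have additive Gaussian noise, and neither has rare samples.

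### 1.1. Our Contributions

We allow an algorithm many runs on the same dataset. Each run makes $T$ adaptive projections or weighted sums, with unlimited computation in between, and the algorithm succeeds if any run does. Up to logarithmic factors, the sample complexity is as follows.

| Planted distribution | $T\le p^{-2}$ | $T\ge p^{-2}$ | Proved for all $T$ up to |
|---|---|---|---|
| Imbalanced Clusters | $d^2p^2$ | $d^2p/\sqrt T$ | $\max\{(d/p)^{1/3},\,d^{2/5}\}$ |
| Bernoulli-Rademacher | $d^3p^4$ | $d^3p^2/T$ | $\max\{1/p,\,d^{1/3}\}$ |

Both rates of [8] are therefore optimal, and they stay optimal for runs that are polynomially longer than the ones used there. For example, with Imbalanced Clusters and $p=d^{-1/5}$, runs of length $d^{2/5}$ need the same $d^{8/5}$ samples as runs of length $\log d$, while the low-degree bound is $d^{13/10}$. Reaching either low-degree bound takes runs of length $\tilde\Omega(\sqrt d)$.

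The proof has to overcome three obstacles.

- The answers are exact and the planted distribution is discrete. Likelihood ratios given the hidden direction are then singular, and lattice methods can exploit this structure [6, 21].
- A run that could measure its own progress would locate rare samples by binary search, and each one would be as valuable as a successful initialization.
- Polynomially many nonlinear steps might amplify overlaps that are individually too small to be useful.

We handle the first two by a decoupling inequality (Lemma 4). At a quasi-polynomial cost in probability, it makes the random variables that generate the cluster labels independent of everything the run sees. We handle the third by writing all the overlaps as the solution of one triangular polynomial system, which we control with a truncated power series and Brouwer's theorem (Lemma 8).

### 1.2. Document Structure

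Section 2 defines the model, states the general bounds and applies them to the two distributions. Section 3 compares them with computational lower bounds. All proofs are in the appendices.

## 2. Main Results

The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log d$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $He_j$ for the monic Hermite polynomials. The letters $c,C$ denote positive absolute constants, and $d$ is always sufficiently large.

### 2.1. Setup

**Definition 1 (Planted Vector Setting).** Draw $u^*$ uniformly from the unit sphere of $\mathbb R^d$, and draw labels $\nu_1,\dots,\nu_n$ independently from a distribution $\mathcal F$. Given these, the matrix $X\in\mathbb R^{n\times d}$ has independent rows $X_i\sim\mathcal N(\nu_iu^*,\,I-u^*u^{*\top})$.

**Definition 2 (Planted Distributions).** Let $d^{-1/2}\le p\le 1/4$.

- *Imbalanced Clusters* $\mathcal B(p)$: the label is $\sqrt{(1-p)/p}$ with probability $p$, and $-\sqrt{p/(1-p)}$ otherwise. Set $k=3$.
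- *Bernoulli-Rademacher* $\mathcal{BR}(p)$: the label is $\pm p^{-1/2}$ with probability $p/2$ each, and $0$ otherwise. Set $k=4$.

In both cases $|\nu_i|\le p^{-1/2}$, and the first $k-1$ moments are those of $\mathcal N(0,1)$. The $k$-th cumulant $\kappa=\mathbb E\,He_k(\nu_i)$ satisfies $p^{2-k}/16\le\kappa^2\le p^{2-k}$.

### 2.2. Gradient-Based Algorithms

**Definition 3.** A *run of length $T$* makes $T$ queries and then outputs a unit vector $\hat u$. A query is either a vector $v\in\mathbb R^d$, answered by $Xv$, or a vector $w\in\mathbb R^n$, answered by $X^\top w$. The queries and the output are arbitrary measurable functions of earlier answers and a random seed.

A *$(T,N)$-algorithm* consists of $N$ runs of length $T$ on the same $X$. It *recovers* $u^*$ if, with probability $1-o(1)$, some output has $|\langle\hat u,u^*\rangle|=1-o(1)$. It *fails* if, with probability at least $1-1/d$, every output has $\langle\hat u,u^*\rangle^2\le d^{-1/2}$.

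Reading one sample costs one query, and so does evaluating any projection index. The gradient $X^\top\phi'(Xu)$ of an index $\phi$ costs two queries, on the full dataset or on any mini-batch. The model thus includes momentum, line search, FastICA and Hessian-vector products. Since one good run is enough, it also includes every rule for selecting among runs. The algorithm of [8] is an $(O(\log d),\tilde O(1/p))$-algorithm.

### 2.3. Sample Complexity Bounds

Heuristically, a gradient step multiplies a squared overlap $R/d$ by about $(n/d)(R/dp)^{k-2}$. Ascent from that overlap therefore needs $n\approx d(dp/R)^{k-2}$. A rare sample supplies $R=1/p$. Our main theorem shows that a run of length $T$ cannot do better than $R=\sqrt T+1/p$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $L\ge\log d$, $T\ge1$ and $\sqrt T+1/p\le R\le\sqrt d/L^C$. Assume that*

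*(a) $T\le R$, or*

*(b) $T^k\le dR^{k-2}$ and $T^{k-1}\le d$.*

*If $n\le L^{-C}\,d\,(dp/R)^{k-2}$, then every run of length $T$ satisfies*
$$\mathbb P\left[\langle\hat u,u^*\rangle^2>\frac{L^C(T+R)}{d}\right]\le e^{-L}.$$

The proof is in Appendix A. Each of the two terms in $\sqrt T+1/p$ can be attained.

**Theorem 2.** *The direction $u^*$ can be recovered in polynomial time from $\tilde O\big(d(dp/R)^{k-2}\big)$ samples*

*(i) with $R=1/p$, by an $(O(\log d),\tilde O(1/p))$-algorithm;*

*(ii) with $R=\sqrt T$, by one run of length $O(T\log d)$, for any $1\le T\le\sqrt d/\log d$.*

The rates in (i) are those of [8]. Part (ii) adapts the partial trace method [1, 10], restricted to $T$ coordinates as in [12]. Appendix B gives a short proof of both parts.

### 2.4. Application of Theorem 1 to Imbalanced Clusters

From now on, fix $\varepsilon>0$ and let $p\ge d^{-1/2+\varepsilon}$ and $\log N\le d^{o(1)}$ in all corollaries.

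**Corollary 1.** *Let $\mathcal F=\mathcal B(p)$ and $T\le\max\{(d/p)^{1/3},d^{2/5}\}$, and put*
$$n_*=\min\{d^2p^2,\ d^2p/\sqrt T\}.$$
*Every $(T,N)$-algorithm fails if $n\le n_*/\log^C(Nd)$. Some $(\tilde O(T),\tilde O(1/p))$-algorithm recovers $u^*$ with $n=\tilde O(n_*)$.*

### 2.5. Application of Theorem 1 to Bernoulli-Rademacher Planted Vectors

**Corollary 2.** *Let $\mathcal F=\mathcal{BR}(p)$ and $T\le\max\{1/p,d^{1/3}\}$. Both conclusions of Corollary 1 hold with*
$$n_*=\min\{d^3p^4,\ d^3p^2/T\}.$$

The corollaries are proved in Appendix C.

**Remark 1.** Letting the initializations of [8] communicate does not help. Together they form one run of length $\tilde O(1/p)$, so Theorem 1(a) applies with $R=\tilde O(1/p)$.

## 3. Comparison with Statistical Computational Lower Bounds

The low-degree bounds $d^{3/2}p$ and $d^2p^2$ can both be written as $d^{k/2}p^{k-2}$, which corresponds to $R=\sqrt d$.

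**Corollary 3.** *For every $K$ there is a $K'$ such that every $(T,N)$-algorithm with $T\le\sqrt d/\log^{K'}d$ and $N\le d^K$ fails when $n\le d^{k/2}p^{k-2}\log^Kd$.*

For Bernoulli-Rademacher vectors, this separates short gradient-based runs unconditionally from the spectral method of [10, 13]. That method uses the norms of all $n$ samples, which Definition 3 does not provide.

**Remark 2.** Lattice reduction recovers a noiseless Bernoulli-Rademacher vector from $d+1$ samples [6, 21]. Low-degree bounds can therefore predict hardness only after noise is added. Theorem 1 needs no noise. It also covers noisy labels, because a run can simulate queries to $\sqrt{1-\tau^2}X+\tau Z$ for a Gaussian matrix $Z$ of its own.

## 4. Conclusion

The rates $d^2p^2$ and $d^3p^4$ are the sample complexities of gradient-based projection pursuit over a polynomial range of run lengths. In that range they cannot be improved by a polynomial factor through the projection index, the update rule, the initialization or the reuse of samples.

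Two questions remain open. Beyond the ranges of $T$ in Corollaries 1 and 2, our bounds need not match. For a single run of length $T\ll1/p$ without restarts, the sample complexity may be larger than our lower bound.

## Appendix A. Proof of Theorem 1

### A.1. Parameters and Tools

Put $q=k-1$. We count the output as one more query $X\hat u$, which replaces $T$ by $T+1$. Let $C_1$ be an absolute constant, fixed at the end of the proof, and let $C_2$ be large in terms of $C_1$. Replace $R$ by $L^{2C_2}R$. If the constant in Theorem 1 is large enough, then $R\ge\sqrt T+1/p$ and
$$T+R\le L^{-C_2}\sqrt d,\qquad (T+R)^k\le L^{-C_2}dR^{k-2},\qquad n\le L^{-C_2}d(dp/R)^{k-2}.\tag{1}$$
Moreover, either $T\le R$ or $T^q\le8d$. In particular $n\le d^3$ and $L\le d^{1/100}$. Define
$$B=L^{C_1}(T+R),\qquad\rho=\sqrt{2B/d},\qquad\delta=2L\rho/\sqrt p.$$
Substituting (1) and using $1/p\le R$ gives
$$B\le\sqrt d,\qquad\delta\le\tfrac1{100},\qquad np^2\delta^{2k}\le1,\qquad\delta T\le R,\qquad np\delta^{2q}\le R\ \text{ if }T\le R.\tag{2}$$
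For the fourth inequality when $T>R$, note that $T^3\le T^kR^{3-k}\le L^{-C_2}dpR^2$.

We write $f\lesssim g$ if $f\le L^Cg$ with $C$ independent of $C_1$ and $C_2$. An event is *negligible* if it has probability at most $e^{-cL^2}$. Besides scalar tail bounds, we use three published inequalities.

- **Matrix Chernoff [20].** Consider independent positive semidefinite $m\times m$ matrices of norm at most $b$, whose expected sum has norm at most $v$. With probability at least $1-e^{-\tau}$, their sum has norm at most $C(v+b(\tau+\log m))$.
- **Bernstein [20].** Consider independent centered vectors in $\mathbb R^m$ of norm at most $b$, whose expected squared norms sum to at most $v$. With probability at least $1-(m+1)e^{-\tau}$, their sum has norm at most $C(\sqrt{v\tau}+b\tau)$.
- **Marton [14, 17].** If $\omega$ has independent coordinates and $\tilde\omega$ is any random vector, there is a coupling with $\mathbb E\sum_i\mathbb P[\omega_i\ne\tilde\omega_i\mid\tilde\omega]^2\le2\,\mathrm{KL}(\tilde\omega\,\|\,\omega)$.

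### A.2. A Reduced Description of a Run

We may assume that the run builds orthonormal vectors $v_1,\dots,v_T$ and learns $v_t$ and $Xv_t$ at step $t$. There are two kinds of steps.

- In a *free* step the run chooses $v_t$, and we set $w_t=0$.
- In a *weighted* step it chooses a unit vector $w_t$ orthogonal to $w_1,\dots,w_{t-1}$. Then $v_t$ is the normalized component of $X^\top w_t$ orthogonal to $v_1,\dots,v_{t-1}$.

Since $X^\top w_t=\sum_{j\le t}\langle w_t,Xv_j\rangle v_j$, such a run can simulate any other. Its output satisfies $\langle\hat u,u^*\rangle^2\le\sum_t\langle v_t,u^*\rangle^2$.

Take independent $\nu\sim\mathcal F^n$, $\gamma_t\sim\mathcal N(0,1)$, $\chi_t\sim\chi^2_{d-t}$ and $z_t\sim\mathcal N(0,I_n)$. Starting from $\xi_0=\nu$ and $s_0=1$, let $\beta_t=\langle w_t,\xi_{t-1}\rangle$ in a weighted step and $\beta_t=\gamma_t$ in a free step. Set
$$r_t=\sqrt{\beta_t^2+\chi_t},\qquad\theta_t=\beta_t/r_t,\qquad\bar\theta_t=\sqrt{1-\theta_t^2},\qquad a_t=s_{t-1}\theta_t,\qquad s_t=s_{t-1}\bar\theta_t,$$
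$$g_t=\theta_t\xi_{t-1}+\bar\theta_tz_t,\qquad\xi_t=\bar\theta_t\xi_{t-1}-\theta_tz_t.$$
The next lemma is the usual conditioning argument for Gaussian matrices [4, 18].

**Lemma 1.** *There is a rule choosing $w_t$ as a function of an independent seed and $(r_j,g_j)_{j<t}$ such that $(\langle v_t,u^*\rangle)_{t\le T}$ has the law of $(a_t)_{t\le T}$.*

**Proof.** Let $E_t=\{v_1,\dots,v_t\}^\perp$, and let $P_t$ project onto $\{w_1,\dots,w_t\}^\perp$. We maintain the following invariant, conditionally on $\nu$ and all variables of the first $t$ steps:
$$u^*=\sum_{j\le t}a_jv_j+s_te_t,\qquad X|_{E_t}=P_t\xi_te_t^\top+Z_t.$$
Here $e_t$ is uniform on the sphere of $E_t$, and $Z_t$ is a standard Gaussian map from $E_t\cap e_t^\perp$ to the range of $P_t$. For $t=0$ this is Definition 1.

In a weighted step, the component of $X^\top w_t$ in $E_{t-1}$ is $\beta_te_{t-1}+\sqrt{\chi_t}f$, where $f$ is a uniform unit vector in $E_{t-1}\cap e_{t-1}^\perp$. In a free step, $\langle v_t,e_{t-1}\rangle$ has the law of $\gamma_t/r_t$. In both cases $v_t=\theta_te_{t-1}+\bar\theta_tf$ for a unit vector $f\perp e_{t-1}$. Put $e_t=\bar\theta_te_{t-1}-\theta_tf$, which is uniform in $E_t$ by rotational invariance.

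The map $P_tZ_{t-1}$ is still standard Gaussian. Define $P_tz_t=P_tZ_{t-1}f$, and complete $z_t$ with independent Gaussians. Then the invariant holds at time $t$, and $Xv_t=r_tw_t+P_tg_t$. Finally, in a weighted step $v_t$ is uniform in $E_{t-1}$ given the past and $(\chi_t,z_t)$, so it can be generated from the seed. $\square$

Write $h_t=\sum_{j\le t}a_jg_j$ and $\sigma_t=\sum_{j\le t}a_j^2=1-s_t^2$. Induction gives
$$s_t\xi_t=\nu-h_t,\qquad h_t=\sigma_t\nu+s_t^2\sum_{j\le t}\theta_jz_j/s_j.\tag{3}$$
Let $\mathcal E_t$ be the event that $\sum_{j\le t}\beta_j^2\le B$, that $\|\gamma\|_\infty\le L$, and that for all $j\le t$,
$$|r_j^2-d|\le2L\sqrt d,\qquad\|g_j\|_\infty\le L,\qquad\|h_j\|_\infty\le L\rho.$$
On $\mathcal E_t$ we have $\sigma_t\le\sum_{j\le t}\theta_j^2\le\rho^2$. It therefore suffices to prove that $\mathbb P(\mathcal E_T)\ge1-e^{-L}$.

**Lemma 2.** *Outside a negligible event, for every $t$, the condition $\sum_{j\le t}\beta_j^2\le B$ implies $\mathcal E_t$.*

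**Proof.** Outside a negligible event, $|\gamma_j|\le L$, $|\chi_j-d|\le L\sqrt d$ and $\|z_j\|_\infty\le L/2$ for all $j$. This gives the bound on $r_j$, and hence $\sum_{j\le t}\theta_j^2\le\rho^2$.

Since $\theta_j$ is determined before $z_j$, each coordinate of $\sum_j\theta_jz_j/s_j$ is a martingale. Stopped just before $\sum_j\theta_j^2$ exceeds $\rho^2$, it is sub-Gaussian with variance proxy $2\rho^2$. So all coordinates stay below $L\rho/2$ outside a negligible event. By (3), $\|h_j\|_\infty\le\rho^2/\sqrt p+L\rho/2\le L\rho$. Finally, $\|g_j\|_\infty\le2\rho(p^{-1/2}+L\rho)+L/2\le L$. $\square$

### A.3. A Single Sample

For an atom $y$ of $\mathcal F$, a real number $h$ and $0\le\sigma<1$, define
$$M(y;h,\sigma)=\frac1{\sqrt{1-\sigma}}\exp\left(\frac{y^2}2-\frac{(y-h)^2}{2(1-\sigma)}\right),\qquad\ell(h,\sigma)=\sum_y\mathcal F(y)M(y;h,\sigma).$$
Let $\mathcal F_{h,\sigma}=\mathcal FM/\ell$ be the tilted distribution. With $Z\sim\mathcal N(0,1)$, put
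$$H_j(h,\sigma)=\mathbb E(h+\mathrm i\sqrt\sigma Z)^j=\sigma^{j/2}He_j(h/\sqrt\sigma),\qquad\mu(h,\sigma)=\frac{\kappa}{q!}H_q(h,\sigma).$$

**Lemma 3.** *Let $\sigma\le p\delta^2$.*

*(i) If $h\sim\mathcal N(0,\sigma)$, then $\mathbb E\,\ell(h,\sigma)^2\le1+Cp^2\delta^{2k}$.*

*(ii) If $|h|\le\sqrt p\,\delta$, then $|\mu(h,\sigma)|\le C\sqrt p\,\delta^q$, and $\mathcal F_{h,\sigma}$ has mean $h+\mu(h,\sigma)+O(\sqrt p\,\delta^k)$.*

**Proof.** Mehler's formula gives $\ell=1+\sum_{j\ge k}\kappa_jH_j/j!$, where $\kappa_j=\mathbb E(\nu_1+\mathrm iZ)^j$. Since $1\le\mathbb E|\nu_1|^j\le p^{1-j/2}$ and $\mathbb E|Z|^j\le\sqrt{j!}$, we have $|\kappa_j|\le2^j\sqrt{j!}\,p^{1-j/2}$. Part (i) follows from $\mathbb E\ell^2=1+\sum_{j\ge k}\kappa_j^2\sigma^j/j!$.

In (ii), we similarly have $|H_j|\le\sqrt{j!}\,(2\sqrt p\,\delta)^j$. The $j$-th term of $\ell$ is therefore at most $p(4\delta)^j$. Since $\partial_hH_j=jH_{j-1}$, the $j$-th term of $\partial_h\ell$ is at most $2\sqrt{jp}\,(4\delta)^{j-1}$, and its first term is $\mu$. The mean of $\mathcal F_{h,\sigma}$ is $h+(1-\sigma)\partial_h\ell/\ell$, and $(1-\sigma)/\ell=1+O(\delta)$. $\square$

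We generate labels by the Gumbel-max construction. If $U=(U_y)_y$ consists of independent standard Gumbel variables, then
$$\Lambda(U;h,\sigma)=\arg\max_y\left\{U_y+\log\mathcal F(y)+\frac{yh-y^2\sigma/2}{1-\sigma}\right\}\tag{4}$$
has law $\mathcal F_{h,\sigma}$. In the range of Lemma 3(ii), the last term in (4) is at most $2\delta$ in absolute value.

Call $U$ *undecided* if the two largest values of $U_y+\log\mathcal F(y)$ differ by at most $4\delta$. Otherwise $\Lambda(U;h,\sigma)=\Lambda(U;0,0)$ throughout that range. The atom $y$ wins by more than $4\delta$ with probability $\mathcal F(y)/(\mathcal F(y)+e^{4\delta}(1-\mathcal F(y)))$. Hence
$$\mathbb P[U\text{ is undecided}]\le(e^{4\delta}-1)\sum_y\mathcal F(y)(1-\mathcal F(y))\le10p\delta.\tag{5}$$

### A.4. Decoupling the Labels from the Answers

Fix $0\le t<T$, and let $G=[g_1,\dots,g_t]$. Let $\mathcal O$ consist of the seed, $\gamma$, $r_1,\dots,r_t$ and $G$. Extend $\mathbb P$ by drawing $U_1,\dots,U_n$ conditionally independently, with $U_i$ from the Gumbel law conditioned on
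$$\Lambda(U_i;h_{t,i},\sigma_t)=\nu_i.\tag{6}$$

Let $\mathbb Q$ be the product law of $(\mathcal O,U)$ under which the seed and $\gamma$ keep their laws, $r_j^2\sim\chi^2_{d-j}$, the matrix $G$ is standard Gaussian, and the $U_i$ are unconditioned.

**Lemma 4.** *Every event $\mathcal A$ determined by $(\mathcal O,U)$ satisfies $\mathbb P(\mathcal E_t\cap\mathcal A)\le e^{CL}\sqrt{\mathbb Q(\mathcal A)}$.*

**Proof.** *The density.* The pair $(\nu,\mathcal O)$ determines $\beta_j$, $\xi_j$ and $a_j$ for $j\le t$, and hence the event $\mathcal E_t$, which we write as $\mathcal E_t(\nu)$. For fixed $\nu$, the number $a_j$ depends on $G$ only through $g_1,\dots,g_{j-1}$.

On $\mathcal E_t$, the conditional density of $r_j^2$ relative to $\chi^2_{d-j}$ is
$$(1-\beta_j^2/r_j^2)^{(d-j-2)/2}e^{\beta_j^2/2}\le\exp(CL\beta_j^2/\sqrt d).$$
These factors have product at most $e^{CL}$, since $B\le\sqrt d$. The conditional density of $g_j$ relative to $\mathcal N(0,I_n)$ is
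$$\bar\theta_j^{-n}e^{(\|g_j\|^2-\|z_j\|^2)/2}=\bar\theta_j^{-n}e^{(\|\xi_{j-1}\|^2-\|\xi_j\|^2)/2}.$$
By (3), their product telescopes to $\prod_iM(\nu_i;h_{t,i},\sigma_t)$. Including (6) and summing over $\nu$, the law of $(\mathcal O,U)$ restricted to $\mathcal E_t$ has $\mathbb Q$-density at most $e^{CL}Y$, where
$$Y=\sum_\nu\mathbf 1_{\mathcal E_t(\nu)}\prod_i\ell(h_{t,i},\sigma_t)\,\mathbf 1\{\Lambda(U_i;h_{t,i},\sigma_t)=\nu_i\}.$$
By Cauchy–Schwarz, it suffices to show that $\mathbb E_{\mathbb Q}Y^2\le d^C$.

*The second moment.* For atoms $y,y'$, define
$$J_{yy'}(h,h',\sigma,\sigma')=\ell(h,\sigma)\,\ell(h',\sigma')\,\mathbb P_U[\Lambda(U;h,\sigma)=y,\ \Lambda(U;h',\sigma')=y'].$$
Marking with primes the quantities computed from $\nu'$, we have
$$\mathbb E_{\mathbb Q}Y^2=\sum_{\nu,\nu'}\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal E_t(\nu)\cap\mathcal E_t(\nu')}\prod_iJ_{\nu_i\nu_i'}(h_{t,i},h'_{t,i},\sigma_t,\sigma_t')\Big].\tag{7}$$
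In the range of Lemma 3(ii), $J_{yy'}$ is $d$-Lipschitz. Indeed, $M$ is bounded there, $\log M$ and the scores in (4) are $O(1/p)$-Lipschitz, and differences of Gumbel variables have bounded density.

*Removing the adaptivity.* Fix $\nu,\nu'$, and let $A$ be the $t\times2$ matrix with rows $(a_j,a_j')$, so that $[h_t,h_t']=GA$. We discretize only the Gram matrix $A^\top A$. There is a fixed set $\mathcal S$ of at most $d^C$ positive semidefinite $2\times2$ matrices, with diagonal entries at most $2\rho^2$, such that on $\mathcal E_t(\nu)\cap\mathcal E_t(\nu')$ some $S\in\mathcal S$ satisfies
$$0\preceq S-A^\top A\preceq d^{-12}I.\tag{8}$$

For $S\in\mathcal S$, obtain $A_S$ by setting the rows of $A$ to zero from the first one that is undefined or would make the Gram matrix violate $A_S^\top A_S\preceq S$. With an independent standard Gaussian $Z\in\mathbb R^{n\times2}$, put
$$\tilde h^S=GA_S+Z(S-A_S^\top A_S)^{1/2}.$$
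The rows $\mathbf a_j$ of $A_S$ are predictable. So for every $K\in\mathbb R^{n\times2}$, the process $\exp\sum_{j\le l}\big(\mathrm i\langle K\mathbf a_j,g_j\rangle+\|K\mathbf a_j\|^2/2\big)$ is a bounded martingale in $l$. It follows that $\mathbb E\exp(\mathrm i\langle K,\tilde h^S\rangle)=\exp(-\operatorname{tr}(KSK^\top)/2)$. Thus the rows of $\tilde h^S$ are independent $\mathcal N(0,S)$ vectors, whatever $\nu$ and $\nu'$ are.

If (8) holds, then $A_S=A$. If also all entries of $Z$ are at most $L$ in absolute value, which has probability at least $1/2$, then passing to $\tilde h^S$ and $S$ changes each factor in (7) by at most $1/n$. The integrand of (7) is therefore at most
$$2\sum_{S\in\mathcal S}\mathbb E_Z\prod_i\Big(J_{\nu_i\nu_i'}(\tilde h_i^S,S_{11},S_{22})+\frac1n\Big).$$
Both the expectation and the sum over $\nu,\nu'$ now factor over $i$. There are at most nine pairs of atoms, and $\sum_{y,y'}J_{yy'}=\ell(h,\sigma)\ell(h',\sigma')$. Cauchy–Schwarz, Lemma 3(i) and (2) give
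$$\mathbb E_{\mathbb Q}Y^2\le2|\mathcal S|\,(1+Cp^2\delta^{2k}+9/n)^n\le d^{C}.\qquad\square$$

### A.5. Estimates under the Product Law

In this subsection all probabilities refer to $\mathbb Q$. The matrix $W=[w_1,\dots,w_{t+1}]$ has orthonormal or zero columns. It is independent of $(U,\gamma)$, and $w_j$ depends on $G$ only through $g_1,\dots,g_{j-1}$.

For an arbitrary $a\in\mathbb R^t$, define $h_j(a)$ and $\sigma_j(a)$ as before, and let $\mu_j(a)\in\mathbb R^n$ have entries $\mu(h_{j,i}(a),\sigma_j(a))$. Call $a$ *admissible* if $\|a\|\le\rho$ and $\|h_j(a)\|_\infty\le L\rho$ for all $j\le t$. Put
$$\nu_i^0=\Lambda(U_i;0,0),\qquad\Delta_i(a)=\Lambda(U_i;h_{t,i}(a),\sigma_t(a))-\nu^0_i,\qquad\bar\Delta(a)=\mathbb E_U\Delta(a).$$

**Lemma 5.** *Outside a negligible event, $\|W^\top(\Delta(a)-\bar\Delta(a))\|^2\lesssim\delta T+1/p$ for all admissible $a$.*

**Proof.** Condition on $\mathcal O$. Let $W_i$ be the rows of $W$, and put $\lambda_i=\|W_i\|^2\le1$ and $\pi=10p\delta$. Let $\mathcal U$ be the set of $i$ for which $U_i$ is undecided. Every $\Delta(a)$ is supported on $\mathcal U$ and has entries at most $2/\sqrt p$ in absolute value.

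We have $\sum_iW_iW_i^\top\preceq I$ and $\sum_i\lambda_i\le T$. By (5) and the Chernoff bounds, with probability at least $1-e^{-L^4}$,
$$\Big\|\sum_{i\in\mathcal U}\frac{W_iW_i^\top}{\max\{\lambda_i,\pi\}}\Big\|\lesssim1,\qquad\sum_{i\in\mathcal U}\lambda_i\lesssim\pi T+1.$$
Fix such a $U$, and consider $\sup_a\|\sum_i\epsilon_i\Delta_i(a)W_i\|$ for independent random signs $\epsilon_i$. For any signs and any admissible $a$, the rows with $\lambda_i>\pi$ contribute a vector of squared norm
$$\lesssim\sum_{i\in\mathcal U}\lambda_i\Delta_i(a)^2\lesssim\delta T+1/p.$$

For the other rows and a unit vector $x$, we have $\sum_{\lambda_i\le\pi}\Delta_i(a)^2\langle W_i,x\rangle^2\lesssim\delta$. By (4), the vector $\Delta(a)$ is determined by the signs of at most $3n$ affine functions of $(a,\sigma_t)/(1-\sigma_t)\in\mathbb R^{t+1}$. It therefore takes at most $(9n)^T$ values. Apply Hoeffding's inequality, with a union bound over these values and a $1/2$-net of vectors $x$. With probability at least $1-e^{-L^4}$, these rows contribute squared norm $\lesssim\delta T$ for all admissible $a$.

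The supremum never exceeds $2\sqrt{n/p}\le d^2$, so its moment norm of order $L^2$ is $\lesssim\sqrt{\delta T+1/p}$. By symmetrization, the same holds for $\sup_a\|W^\top(\Delta(a)-\bar\Delta(a))\|$. Markov's inequality finishes the proof. $\square$

**Lemma 6.** *Outside a negligible event, for all admissible $a$ and both $f=h$ and $f=\mu$,*
$$\sum_{j\le t+1}\langle w_j,f_t(a)-f_{j-1}(a)\rangle^2\lesssim1.$$

**Proof.** Condition on all entries of $G$ lying in $[-L,L]$. They remain independent. Fix $a$ with $\|a\|\le\rho$ and a unit vector $x$. Then
$$\sum_jx_j\langle w_j,f_t-f_{j-1}\rangle=\sum_{l\le t}\Big\langle\sum_{j\le l}x_jw_j,\ f_l-f_{l-1}\Big\rangle,$$
and the vector $\sum_{j\le l}x_jw_j$ is predictable with norm at most one. Drop the terms from the first $l$ with $\|h_{l-1}\|_\infty>2L\rho$. We use the identity
$$H_q(h+a_lg,\sigma+a_l^2)=\sum_{m=0}^q\binom qm a_l^mHe_m(g)H_{q-m}(h,\sigma).$$
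Since $|\kappa|(2L\rho)^{q-1}\le\delta^{q-1}$, it shows that the $i$-th entry of each remaining increment is a combination of $He_1(g_{l,i}),\dots,He_q(g_{l,i})$ with predictable coefficients $O(|a_l|)$.

Under our conditioning, these polynomials are $O(L^3)$ and have means $O(e^{-L^2/4})$. The total drift is thus at most $\rho$. By the Azuma–Hoeffding inequality, the centered sum is sub-Gaussian with variance proxy $\lesssim\rho^2$.

Take a union bound over a $1/2$-net of vectors $x$ and a $d^{-10}$-net of vectors $a$, which together have $e^{CTL}$ points. All these sums are then $\lesssim\rho\sqrt T\le2$. At a net point next to an admissible $a$, no term is dropped, and each $f_j$ differs from $f_j(a)$ by at most $d^{-6}$ in norm. This proves the bound for all admissible $a$. $\square$

Define $F:\mathbb R^{t+1}\to\mathbb R^{t+1}$ by $F_j(b)=\langle w_j,\mu_{j-1}(b/\sqrt d)\rangle$. This map is *triangular*: $F_j$ depends only on $b_1,\dots,b_{j-1}$.

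**Lemma 7.** *Outside a negligible event, $F(b)=\Pi b^{\otimes q}$ for a linear map with $\|\Pi\|^2\lesssim p^{2-k}d^{-q}(n+T^q)$.*

**Proof.** Let $G_i$ be the rows of $G$. Let $\Psi$ have rows $\Psi_i=\mathbb E_Z(G_i+\mathrm iZ)^{\otimes q}$, with $Z\sim\mathcal N(0,I_t)$. These Hermite tensors satisfy $\langle\Psi_i,a^{\otimes q}\rangle=H_q(\langle G_i,a\rangle,\|a\|^2)$ and $\mathbb E\Psi_i\Psi_i^\top\preceq q!\,I$. If $\|G_i\|_\infty\le L$, then $\|\Psi_i\|^2\lesssim T^q$. The matrix Chernoff bound for the truncated rows gives $\|\Psi\|^2\lesssim n+T^q$.

The map $\Pi$ is obtained from $\kappa W^\top\Psi/(q!\,d^{q/2})$ by keeping the entries $(j,\alpha)$ with $\max\alpha<j$. Group these entries by the highest binary digit in which $j$ and $\max\alpha$ differ. There are $O(L)$ groups. Each is block diagonal, and its blocks are submatrices of the original matrix. So this truncation increases the norm by a factor $O(L)$. $\square$

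### A.6. Triangular Polynomial Systems

The equation $b=\zeta+F(b)$ need not be a contraction at the scale $\|b\|^2\approx T$. The next lemma shows that smallness at the scale $\sqrt T+1/p$ is enough.

**Lemma 8.** *Let $\omega$ have at most $2d^3$ independent centered coordinates, of variance at most $1$ and bounded by $L/\sqrt p$. Let $\zeta=K\omega\in\mathbb R^m$, where $m\le T$ and $\|K\|\le1$. Let $F(b)=\Pi b^{\otimes q}$ be a fixed triangular map, and suppose that*
$$R_1\ge L^9(\sqrt T+1/p),\qquad\|\Pi\|^{1/(q-1)}\sqrt{R_1}\le1/32.$$
*Then, with probability at least $1-e^{-L^2}$, every $b$ with $\|b-F(b)-\zeta\|^2\le R_1$ satisfies $\|b\|^2\le256(T+R_1)$.*

**Proof.** Put $\Gamma=T+R_1$ and $D=\lceil\log_2d\rceil$. Primes denote independent copies.

*Step 1: overlap moments.* With $P=K^\top K$, we have $\mathbb E\langle\zeta,\zeta'\rangle^2\le\|P\|_F^2\le T$. Apply Bernstein's inequality first to $\omega'$ and then to $\omega$. With probability at least $1-e^{-L^3}$,
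$$\|P\omega'\|_\infty\le CL^4/\sqrt p,\qquad\|P\omega'\|\le CL^4(\sqrt T+1/\sqrt p),$$
$$|\langle\zeta,\zeta'\rangle|\le CL^8(\sqrt T+1/p)\le R_1/2.$$
Since $|\langle\zeta,\zeta'\rangle|\le d^5$ always, it follows that
$$\mathbb E\langle\zeta,\zeta'\rangle^{2i}\le TR_1^{2i-2}\qquad(1\le i\le qD).\tag{9}$$

*Step 2: conditioning on failure.* Suppose the conclusion fails with probability more than $e^{-L^2}$. Let $\tilde\omega$ have the law of $\omega$ conditioned on failure, so that $\mathrm{KL}(\tilde\omega\|\omega)\le L^2$. Take Marton's coupling and set $\eta=\mathbb E[K\omega\mid\tilde\omega]$. By Jensen's inequality, $\eta$ also satisfies (9). Moreover,
$$\mathbb E\|K\tilde\omega-\eta\|^2\le8L^4/p\le R_1/4.\tag{10}$$

*Step 3: homogeneous polynomials near $\eta$.* Let $\mathbb B$ be the centered ball of radius $3\sqrt{R_1}$. We claim that every linear map $\Theta:(\mathbb R^m)^{\otimes l}\to\mathbb R^m$ with $l\le qD$ satisfies
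$$\Big(\mathbb E\sup_{e\in\mathbb B}\|\Theta(\eta+e)^{\otimes l}\|^2\Big)^{1/2}\le4^l\|\Theta\|R_1^{(l-1)/2}\sqrt\Gamma.\tag{11}$$
Let $e=e(\eta)$ be a measurable maximizer, and expand the tensor power. If a term $V$ has $i\ge1$ factors $\eta$, then (9) and $\operatorname{rank}\Theta\le T$ give
$$\mathbb E\|\Theta V\|^2=\langle\Theta^\top\Theta,\mathbb EVV^\top\rangle\le\sqrt T\,\|\Theta\|^2\big(\mathbb E\langle V,V'\rangle^2\big)^{1/2}\le9^{l-i}\|\Theta\|^2R_1^{l-1}T.$$
The term with $i=0$ has squared norm at most $9^l\|\Theta\|^2R_1^l$. Summing square roots proves (11).

*Step 4: an approximate inverse.* Define $\Theta_1=I$ and, for $l\ge2$,
$$\Theta_l=\Pi\sum_{l_1+\dots+l_q=l}\Theta_{l_1}\otimes\dots\otimes\Theta_{l_q}\qquad(l_1,\dots,l_q\ge1).$$
This expands into a sum over plane $q$-ary trees with $l$ leaves. There are at most $4^{l-1}$ such trees, each with $(l-1)/(q-1)$ internal nodes. Hence $\|\Theta_l\|\le(8\sqrt{R_1})^{1-l}$. Put
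$$\Phi(z)=\sum_{l\le D}\Theta_lz^{\otimes l},\qquad\operatorname{res}(z)=z+F(\Phi(z))-\Phi(z).$$
The residual has only degrees $D<l\le qD$. Its coefficients are sums over subsets of the same trees, so they obey the same bound. By (11), a term of degree $l$ in either polynomial contributes at most $8\cdot2^{-l}\sqrt\Gamma$.

By Markov's inequality and (10), each of the following holds with probability at least $3/4$:
$$\sup_{e\in\mathbb B}\|\Phi(\eta+e)\|\le16\sqrt\Gamma,\qquad\sup_{e\in\mathbb B}\|\operatorname{res}(\eta+e)\|\le\frac{16\sqrt\Gamma}d\le\sqrt{R_1},\qquad\|K\tilde\omega-\eta\|\le\sqrt{R_1}.$$
Fix an outcome on which all three hold.

*Step 5: an exact inverse.* Let $b$ satisfy $\|b-F(b)-K\tilde\omega\|^2\le R_1$. Then $b-F(b)=\eta+e_0$ with $\|e_0\|\le2\sqrt{R_1}$. The continuous map $e\mapsto e_0+\operatorname{res}(\eta+e)$ sends $\mathbb B$ into itself, so by Brouwer's theorem it has a fixed point $e$.

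The vector $b_1=\Phi(\eta+e)$ then satisfies $b_1-F(b_1)=\eta+e_0$. Since $F$ is triangular, the map $b\mapsto b-F(b)$ is injective. Thus $b=b_1$ and $\|b\|^2\le256\Gamma$. The conclusion of the lemma therefore holds at $\tilde\omega$, a contradiction. $\square$

### A.7. Proof of Theorem 1

Fix $t<T$. For $j\le t+1$, let $\zeta_j=\langle w_j,\nu^0\rangle$ if step $j$ is weighted, and $\zeta_j=\gamma_j\mathbf 1\{|\gamma_j|\le L\}$ if it is free. Under $\mathbb Q$, given the seed, $r_1,\dots,r_t$ and $G$, the map $F$ is fixed and $\zeta$ has the form required by Lemma 8.

Let $R_1=L^{C_3}R$, where $C_3\ge9$ is a sufficiently large constant independent of $C_1$ and $C_2$. If $T>R$, then $T^q\le8d$, and Lemma 7 and (1) give
$$\|\Pi\|^2R_1^{q-1}\lesssim\frac{n+d}d\Big(\frac R{dp}\Big)^{k-2}\le2L^{-C_2}.$$
So Lemma 8 applies in this case once $C_2$ is large.

Let $\mathcal A_t$ be the union of the exceptional events of Lemmas 5–7, of Lemma 8 when $T>R$, and of the Bernstein bound $\|\zeta\|^2\lesssim T+1/p$. This event is negligible under $\mathbb Q$. By Lemma 4, $\mathcal E_t\cap\mathcal A_t$ is negligible under $\mathbb P$.

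Now work under $\mathbb P$, on $\mathcal E_t\setminus\mathcal A_t$. The actual vector $a=(a_1,\dots,a_t)$ is admissible. By (6), Lemma 3(ii) and (2),
$$\nu=\nu^0+(\Delta-\bar\Delta)+h_t+\mu_t+e,\qquad\|e\|^2\le Cnp\delta^{2k}\le C/p.$$
Put $\tilde b_j=s_{j-1}\beta_j$ for $j\le t+1$. Put $b_j=\sqrt d\,a_j=\tilde b_j\sqrt d/r_j$ for $j\le t$, and $b_{t+1}=\tilde b_{t+1}$. Then $\|b-\tilde b\|\le CL\sqrt{B/d}\le1$.

For a weighted step, (3) gives $\tilde b_j=\langle w_j,\nu-h_{j-1}\rangle$, and so
$$\tilde b_j-F_j(b)-\zeta_j=\langle w_j,\Delta-\bar\Delta+e\rangle+\langle w_j,h_t-h_{j-1}\rangle+\langle w_j,\mu_t-\mu_{j-1}\rangle.$$
For a free step, the left side equals $(s_{j-1}-1)\gamma_j$. These entries have total norm at most $\rho^2L\sqrt T\le1$. Lemmas 5 and 6 and (2) now give
$$\|b-F(b)-\zeta\|^2\lesssim\delta T+1/p\le2R.$$
Choose $C_3$ so that this bound is at most $R_1$. There are two cases.

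- If $T>R$, Lemma 8 gives $\|b\|^2\lesssim T+R$.
- If $T\le R$, Lemmas 3 and 6 and (2) give $\|F(b)\|^2\lesssim\|\mu_t\|^2+1\lesssim np\delta^{2q}+1\lesssim R$. Again $\|b\|^2\lesssim T+R$.

In both cases $\sum_{j\le t+1}\beta_j^2\le2\|\tilde b\|^2\lesssim T+R$. The hidden exponent does not depend on $C_1$, so we can fix $C_1$ to make this sum at most $B$.

By Lemma 2 and induction on $t$, the event $\mathcal E_T$ holds outside $T+1$ negligible events. Their total probability is at most $e^{-L}$. On $\mathcal E_T$ we have $\langle\hat u,u^*\rangle^2\le2B/d$, which is the claimed bound for the original $T$ and $R$. $\square$

## Appendix B. Proof of Theorem 2

Let $L=\log d$. Each step below uses a fresh batch of $m=\lceil L^7d(dp/R)^{k-2}\rceil$ samples. In both parts $1\le R\le dp$. We write $x$ for a sample and $\nu$ for its label.

**Lemma 9.** *Suppose that $\mathbb E[f(x)x]=\lambda u^*+v_0$, that $\mathbb E[f^2\nu^2]\le V_1$ and $\mathbb E[f^2\|x\|^2]\le dV_2$, and that $m\lambda^2\ge4L^2V_1$. With probability at least $1-2/L^2$, the normalization of $\frac1m\sum_if(X_i)X_i-v_0$ has an overlap $\alpha'$ with $u^*$ satisfying*
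$$\frac1{\alpha'^2}\le1+\frac{4L^2dV_2}{m\lambda^2}.$$

**Proof.** By Chebyshev's inequality, the component along $u^*$ is at least $|\lambda|/2$ in absolute value. By Markov's inequality, the orthogonal component has squared norm at most $L^2dV_2/m$. Each bound fails with probability at most $1/L^2$. $\square$

**Ascent.** Let $v$ be a unit vector whose overlap $\alpha$ satisfies $\alpha^2\ge R/(dL)$, and put $y=\alpha^2/p$. Take $f(x)=He_q(\langle x,v\rangle)$. Then $v_0=0$ and $\lambda=\kappa\alpha^q$, so $\lambda^2\ge cpy^q$. Conditioning on $\nu$ shows that we may take $V_1=C(1+y^q)$ and $V_2=C(1+py^q)$.

Since $mpy^q\ge L^5d\alpha^2\ge L^4$ and $m\ge L^7d$, Lemma 9 applies and gives
$$\frac1{\alpha'^2}\le1+\frac1{L\alpha^2}.\tag{12}$$
This preserves the condition on $\alpha$. After $\lceil L\rceil$ steps of two queries each, $\alpha^2=1-O(1/L)$ with probability $1-O(1/L)$.

**Part (i).** Start one run at each of $\lceil L/p\rceil$ normalized samples. With probability $1-o(1)$, one of them has $\nu^2\ge3/(4p)$ and squared norm at most $2d$. It has $\alpha^2\ge R/(dL)$, so its ascent succeeds.

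**Part (ii).** Let $P$ project onto the first $T$ coordinates, and put $Q(x)=\|Px\|^2-T$. Evaluating $Q$ on all samples costs $T$ queries. With probability $1-o(1)$, the number $\tau=\|Pu^*\|^2$ lies in $[T/(dL),p]$. Then $\tau\nu^2\le1$, and so $\mathbb E[Q^8\mid\nu]\le CT^4$.

For $k=3$, take $f=Q$. Then $v_0=0$, $\lambda=\kappa\tau$ and $V_1=V_2=CT$, while $m\lambda^2\ge cL^5T^{3/2}$. Lemma 9 gives $\alpha'^2\ge\sqrt T/(dL)$, and ascent finishes the recovery.

For $k=4$, start from a fixed unit vector $v$, which has $\alpha^2\ge1/(dL)$ with probability $1-o(1)$. Take $f(x)=Q(x)\langle x,v\rangle$. Then $v_0=2Pv$ is known, $\lambda=\kappa\tau\alpha$, $V_1=CT(1+\alpha^2/p)$ and $V_2=CT$. Since $m\lambda^2\ge cL^5Td\alpha^2$, Lemma 9 again gives (12). Repeating this step $\lceil L\rceil$ times recovers $u^*$. $\square$

## Appendix C. Proofs of the Corollaries

Apply Theorem 1 with $L=\log(Nd)$. A union bound over the $N$ runs leaves an exceptional probability of at most $1/d$.

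For Corollaries 1 and 2, take $R=\sqrt T+1/p$, so that $n_*/4\le d(dp/R)^{k-2}\le n_*$. The hypotheses on $T$ hold as follows.

- For $k=3$, we have $T^3\le d/p$ or $T^3\le d\sqrt T$, and also $T^2\le d$. This gives (b).
- For $k=4$ and $T\le1/p$, condition (a) holds.
- For $k=4$ and $T\le d^{1/3}$, we have $T^3\le d$ and $T^4\le dT\le dR^2$. This gives (b).

In all cases $T+R\le d^{1/2-\Omega(1)}$ and $L=d^{o(1)}$. So $R\le\sqrt d/L^C$, and the overlap bound is below $d^{-1/2}$. The upper bounds follow from the better of the two parts of Theorem 2.

For Corollary 3, take $R=\sqrt d/\log^{K'}d$, so that (a) holds. For large $K'$, the sample size allowed by Theorem 1 exceeds $d^{k/2}p^{k-2}\log^Kd$, and the overlap bound is below $d^{-1/2}$. $\square$
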